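# ORDER STABILITY CAN FORCE COLLAPSE: THE COMPUTATIONAL LIMIT OF REPAIR IN MASKED GENERATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Order dependence in a masked generator is usually treated as an error that better training or repair should remove. We show that it can be computationally unavoidable. We construct an efficient positive masked table on a constant alphabet whose outputs are valid and have linear entropy under every decoding policy. Its fixed orders agree up to exponentially small error, and every swap defect is $O(n^{a-1})$ for any chosen $a>0$. Assuming collision-resistant hashing, any efficiently obtainable table that is stable under a constant number of confidence decoders must produce invalid strings or lose all but a small fraction of this entropy. The decoders differ only in tie-breaking. The new table may be trained from scratch and may aim at any output law. The obstruction has a sharp threshold. If reordering changes log-likelihoods by at most $\Lambda$, then $\mathrm{poly}(n)e^{2\Lambda}$ calls per conditional suffice to stabilize all policies at once. Unconditionally, $e^{\Omega(\Lambda)}/n$ calls are necessary, even with exponentially many trained parameters. Finally, one-way functions alone give a distribution that is easy in every fixed order, yet forces nearly maximal log loss on every efficient model along a confidence order.

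## 1 INTRODUCTION

The output law of a masked generator depends on the rule that chooses the next position. Anonymous (2027) bounds this dependence through local swap defects, and shows that all fixed orders can agree while an adaptive order does not. That work also repairs a table by substituting the conditionals of one fixed order, the anchor. The repair is exponential in the *width*, the number of unrevealed anchor positions that a query involves.

Its two negative results leave room for a cheap general repair. The table in its fixed–adaptive separation becomes consistent once a few rows are reset to $1/2$. Its query lower bound covers only exact deterministic evaluation of anchor conditionals. A repair could instead be approximate, inspect the weights, retrain, or abandon the anchor. We ask the question that remains: *can a good, nearly consistent masked generator always be made order-stable at polynomial cost?*

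**Agreement can be hard when quality is easy.** Our main result says no (Theorem 2). We give a table that generates valid, high-entropy strings under every policy and is exponentially accurate in every fixed order. For any efficiently obtainable replacement, the probability of producing a valid string outside a small set is essentially at most the replacement's order instability in total variation. Stability, validity and diversity cannot all be kept. An inefficient table has all three, so the obstruction is purely computational.

**Repair has a logarithmic threshold.** The governing parameter is the *spread* $\Lambda$, the largest change in a log-likelihood caused by reordering. Importance sampling stabilizes every policy with $\mathrm{poly}(n)e^{2\Lambda}$ calls per row, at any width (Theorem 1). Exponential dependence on $\Lambda$ is necessary (Corollary 4). Thus spread $O(\log n)$ always permits a polynomial repair with vanishing error. Spread $\omega(\log n)$ can force every polynomial repair to lose $\Omega(n)$ nats.

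**The fixed–adaptive gap can belong to the data.** If one-way functions exist, some distribution has an efficient model with exponentially small error in every fixed order, while along that model's confidence order no efficient model does much better than uniform guessing (Theorem 5). Training on the decoder's own contexts cannot help.

**Position relative to prior work.** Kim (2026) identifies swap defects as the exact obstruction to compatibility, and Xu and Bouyarmane (2026) describe the laws reachable by reveal policies. Amin et al. (2026) train for consistency, and Wu et al. (2026) project black-box conditionals onto a pairwise joint class. On the negative side, Emerson (2026) shows that deciding compatibility is hard. Leland and Choi (2025) show that approximating a given law by a model with tractable marginals is NP-hard. Arnon et al. (2026) give cryptographic obstructions to sequential sampling. They also discuss an example of Mazor, Morgan and Pass, a pseudorandom string followed by its seed, which Theorem 5 adapts. These approximation lower bounds concern a prescribed target. Theorem 2 prescribes none, and its generation task is easy in every order. Kalavasis et al. (2025) prove a statistical trade-off between validity and breadth, whereas our distribution is fully known.

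We use several existing ideas. Theorem 1 is a Monte Carlo version of the marginalization identity in Anonymous (2027, Proposition 7), in the spirit of Sinclair and Jerrum (1989). The main construction uses coset coding (Ozarow and Wyner, 1984) and a threshold of checks, as in proofs of partial knowledge (Cramer et al., 1994). Its analysis uses the rewinding argument of inaccessible entropy (Haitner et al., 2009) and the multi-instance method for advice (see Chung et al., 2020).

## 2 SPREAD AND YIELD

There are $n$ positions, with alphabets of size at most $K$. A *context* $h$ is a partial assignment. For a law $F$, write $F(h)$ for the probability of agreeing with $h$. A *table* $q$ assigns a strictly positive distribution $q_i(\cdot\mid h)$, called a *row*, to each context and unrevealed position. An order $\pi$ produces the law

$$P^q_\pi(x)=\prod_{t=1}^n q_{\pi_t}(x_{\pi_t}\mid x_{\pi_{<t}}).$$

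A *policy* $A$ maps each context to an unrevealed position. On a string $x$ it follows some order $\pi$, and its output probability is $P^q_A(x)=P^q_\pi(x)$. Pointwise bounds for all orders therefore hold for all policies, and by averaging for randomized policies. A table is *efficient* if a polynomial-size circuit computes its rows as rational numbers.

Let $\epsilon(q)$ be the largest absolute value of a *swap defect*

$$\log\frac{q_i(a\mid h)\,q_j(a'\mid h,i=a)}{q_j(a'\mid h)\,q_i(a\mid h,j=a')}.$$

The *spread* is its global counterpart,

$$\Lambda(q)=\max_{x,\pi,\pi'}\log\frac{P^q_\pi(x)}{P^q_{\pi'}(x)}.$$

Stability alone is easy to achieve: a model can output uniform noise, or nearly always output one string. We exclude both with a weak measure of usefulness. Given a set $V$ of valid strings and a threshold $\beta$, the *yield* of a law $P$ is

$$Y(P)=P\{x\in V:P(x)\le\beta\}.$$

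The valid outputs that yield does not count lie in a set of fewer than $1/\beta$ strings.

## 3 SMALL SPREAD PERMITS REPAIR AT ANY WIDTH

**Theorem 1** (Repair for all policies). *Let $\Lambda\ge\Lambda(q)$ be known, let $p=P^q_\sigma$ be any anchor, and let $0<\varepsilon<1$. There is a seeded procedure that, with probability at least $1-2^{-n}$ over its seed, defines a table $\hat q$ with*

$$\left|\log\frac{P^{\hat q}_\pi(x)}{p(x)}\right|\le\varepsilon\qquad\text{for all }\pi,x.$$

*Each row of $\hat q$ uses $O(Kn^4e^{2\Lambda}\varepsilon^{-2}\log(K+1))$ rows of $q$.*

*Proof.* For a context $h$, take the order $\pi$ that lists its revealed positions increasingly and then the others increasingly. The marginal $P^q_\pi(h)$ is a product of row entries. Complete $h$ along $\pi$ to a string $X$, and put $W=p(X)/P^q_\pi(X)$. Then

$$p(h)=P^q_\pi(h)\,\mathbb EW,\qquad e^{-\Lambda}\le W\le e^\Lambda.$$

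Let $\hat p(h)$ replace $\mathbb EW$ by an average of $M$ independent copies. For $\xi=\varepsilon/(3n)$, the multiplicative Chernoff bound gives relative error at most $\xi$, except with probability $2\exp(-M\xi^2e^{-2\Lambda}/3)$.

Take $M=\lceil3e^{2\Lambda}\xi^{-2}\log(2(2K+2)^n)\rceil$. The seed is a list of $Mn$ uniform numbers that drive the completions, reused for every context. There are at most $(K+1)^n$ contexts, so all estimates are accurate with probability at least $1-2^{-n}$.

Set $\hat q_i(a\mid h)\propto\hat p(h,i=a)$. Each entry is within a factor $(1+\xi)/(1-\xi)\le e^{3\xi}$ of the conditional of $p$. Multiplying along an order proves the bound. A row needs $K$ estimates, each using $O(Mn)$ calls. □

## 4 ORDER STABILITY CAN FORCE COLLAPSE

### 4.1 THE LOWER BOUND

Fix an integer $k\ge4$. For large $N$, put

$$r=16k(k+1),\qquad Q=4^r,\qquad n=(r+1)N,\qquad \beta=Q^{-3N}.$$

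Let $\lambda$ be an integer with $\log_2N\le\lambda=o(N)$. Implicit constants depend only on $k$.

**Theorem 2** (Yield is bounded by instability). *For every function $f:\mathbb F_Q^{kN}\to\{0,1\}^\lambda$, there are a set $V$, a positive law $p$ and a table $q$, on $n$ positions with $K=4rQ$, with the following properties. Polynomial-size circuits with one evaluation of $f$ test membership in $V$ and compute any row of $q$. Moreover:*

*(a) The table is nearly consistent: $\epsilon(q)=O(\lambda/n)$, and $|\log(P^q_\pi(x)/p(x))|=O(\lambda)$ for all $\pi,x$.*

*(b) Every policy $A$ generates well: $P^q_A(V)\ge1-e^{-\Omega(n)}$ and $\max_xP^q_A(x)\le Q^{-(k-o(1))N}$. In particular, $Y(P^q_A)\ge1-e^{-\Omega(n)}$.*

*(c) Every fixed order is accurate: $D_{\rm KL}(p\|P^q_\pi)\le e^{-\Omega(n)}$.*

*Yet there are $r$ maximum-confidence decoders $A_j$ of $q$, differing only in tie-breaking, such that every table $\tilde q$ and every law $P$ satisfy*

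$$\Big(1-\frac1k\Big)Y(P)\ \le\ \frac1r\sum_{j}\mathrm{TV}\big(P,P^{\tilde q}_{A_j}\big)+\delta(\tilde q). \tag{1}$$

*The term $\delta(\tilde q)\in[0,1]$ obeys two bounds.*

*(i) White-box repair. Let $\lambda=\lceil N^a\rceil$ with $0<a<1$, and draw $f$ from a collision-resistant hash family. If a randomized polynomial-size circuit receives the hash key and outputs a circuit for $\tilde q$, then $\mathbb E\,\delta(\tilde q)=n^{-\omega(1)}$.*

*(ii) Unlimited training. Let $f$ be a uniformly random function. With probability at least $1-2^{-\lambda}$,*

$$\delta(\tilde q)\le13\,ns\,2^{-\lambda}$$

*for every table computed by a program of at most $Q^{N/2}$ bits that evaluates $f$ at most $s\ge1$ times per row. The program may depend arbitrarily on $f$, and its running time is unrestricted.*

Collision resistance means that polynomial-size circuits, given a random key, find $m\ne m'$ with $f(m)=f(m')$ only with negligible probability. Any such family extends to inputs of polynomial length (Damgård, 1989). The procedure in (i) knows the whole description of $q$ and can sample from $p$, so (i) covers retraining.

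To read (1), let $P$ be any output law of $\tilde q$, for example its left-to-right law. If the $r$ decoders all produce laws close to $P$, then $P$ is almost entirely supported on invalid strings and $Q^{3N}$ others. The original table spreads over at least $Q^{(k-o(1))N}$ valid strings. Conversely, if $P$ retains yield $1-o(1)$, some decoder is at distance at least $1-1/k-o(1)$ from it.

### 4.2 CONSTRUCTION AND MECHANISM

A string encodes a message and $r$ checksums, and it is valid if most checksums are right. Whatever the order, the message is determined while most checksums are still free, so valid generation is always easy. However, a decoder can reveal any one chosen checksum before the message. Getting that checksum right for many messages would require hash collisions. A stable law must allow for every choice of checksum, and so can get none of them right without collapsing.

**Codes.** Lemma 6 supplies two matrices. In $G\in\mathbb F_Q^{rN\times kN}$, any $(k-1)N$ rows are independent and any $(k+1)N$ rows have rank $kN$. In $T\in\mathbb F_2^{\lambda\times N}$, every nontrivial combination of rows has weight greater than $N/4$.

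**Strings.** Arrange the positions in $N$ lines. Line $c$ has one *selector* and $r$ *body* positions $(c,j)$, $j\in\mathbb Z_r$. Draw the following independently and uniformly:

- a shift $\theta_c\in\mathbb Z_r$ for each line;
- a bit $b_\ell$ for each $\ell\in\mathbb Z_r$;
- a message $m\in\mathbb F_Q^{kN}$;
- a free bit $v_{c,j}$ for each body position.

The selector of line $c$ holds $\theta_c$. Position $(c,j)$ holds

$$\big(\ell,\ b_\ell,\ (Gm)_{c,j},\ v_{c,j}\big),\qquad\ell=j+\theta_c.$$

Let $\mu$ be this law and $\Omega$ its support. A string in $\Omega$ determines $(\theta,b,m,v)$.

*Block* $\ell$ consists of the $N$ body tokens with label $\ell$, one in each line. Its free bits, ordered by line, form a vector $v^\ell\in\mathbb F_2^N$. The block is *right* if its checksum $Tv^\ell$ equals $f(m)$. Define

$$V=\{x\in\Omega:\text{at least }r-r/k\text{ blocks are right}\}.$$

**The law.** For each $J\subseteq\mathbb Z_r$ of size $r-r/k$, let $p^J$ be $\mu$ conditioned on all blocks in $J$ being right. For a probability vector $w$ on these sets, put $p^w=\sum_Jw_Jp^J$. To ensure positivity, write

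$$\overline F=(1-\eta)F+\eta U,\qquad\eta=2^{-n},$$

where $U$ is uniform on all strings. The law $p$ is $\overline{p^w}$ with uniform $w$.

**The table.** Let $t(h)$ count the revealed body tokens, and let $t_\ell(h)$ count those displaying label $\ell$. Let $e_\ell(h)$ be the integer $rt_\ell(h)-t(h)-rN/16$, clipped to $[0,rN/16]$. Define

$$w_J(h)\ \propto\ \big(1+32\lambda/N\big)^{-\sum_{\ell\in J}e_\ell(h)}.$$

These weights gradually stop relying on any block that is revealed ahead of the others. Call $h$ *early* if $t(h)<(k+1)N$, and *late* otherwise. Set

$$q_i(a\mid h)=\frac{F_h(h,i=a)}{F_h(h)},\qquad F_h=\begin{cases}\overline\mu,&h\text{ early},\\[2pt] \overline{p^{w(h)}},&h\text{ late}.\end{cases}$$

**The decoders.** The policy $A_j$ picks the position maximizing $\max_aq_i(a\mid h)$. It breaks ties by a fixed priority list that starts with $(1,j)$. As in Anonymous (2027), this map stays frozen when the table is replaced.

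Section B proves efficiency and (a)–(c). It also proves the following fact, which is the purpose of the bits $b_\ell$:

> **(D)** On any $x\in\Omega$, the first $2N$ steps of $A_j$ reveal exactly the selectors and the block containing $(1,j)$.

### 4.3 A STABLE TABLE FINDS COLLISIONS

Fix a table $\tilde q$ and write $P_j=P^{\tilde q}_{A_j}$. Let $V_j$ be the set of $x\in\Omega$ in which the block containing $(1,j)$ is right. Define

$$\delta_j=\sum_{x\in V_j}\min\{P_j(x),\beta\},\qquad\delta(\tilde q)=\frac1r\sum_j\delta_j.$$

**Lemma 3** (Rewinding). *Run $A_j$ with $\tilde q$ for $2N$ steps, then complete the resulting context independently $L$ times. With probability at least $(\delta_j-LQ^{-N})_+^L$, the completions encode $L$ distinct messages with the same value of $f$.*

*Proof.* Let $z$ be the context after $2N$ steps. It is a function $z(x)$ of the final string. For the analysis, independently *mark* each completion $x\in V_j$ with probability $\min\{1,\beta/P_j(x)\}$. The probability of producing and marking any particular string is at most $\beta$.

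Given $z$, let $\alpha(z)$ be the probability that a completion is marked. Let $\gamma(z)$ be the largest probability that it is marked and encodes one particular message, and let $m^*(z)$ attain this maximum. Then $\mathbb E\alpha=\delta_j$, and

$$\mathbb E\gamma\le\beta\cdot\#\{x\in V_j:m(x)=m^*(z(x))\}.$$

By (D), $z(x)$ is determined by $(\theta,b,v)$ and the $N$ field symbols in the revealed block. For a string in the displayed set, these data also determine $m$, and hence $x$. There are $r^N2^r2^{rN}\le Q^N$ choices of $(\theta,b,v)$ and $Q^N$ choices of field symbols. Thus $\mathbb E\gamma\le\beta Q^{2N}=Q^{-N}$.

Given $z$ and the previous completions, the next one is marked and has a new message with probability at least $\alpha-L\gamma$. By Jensen's inequality, all $L$ are marked and have distinct messages with probability at least

$$\mathbb E(\alpha-L\gamma)_+^L\ge(\delta_j-LQ^{-N})_+^L.$$

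All marked completions share the block containing $(1,j)$, and that block is right in each of them. Their messages therefore have the same hash. □

*Proof of (1), (i) and (ii).* Let $S=\{x\in V:P(x)\le\beta\}$, so that $Y(P)=P(S)$. For each $j$,

$$P(S\cap V_j)\le\mathrm{TV}(P,P_j)+\sum_{x\in S\cap V_j}\min\{P(x),P_j(x)\}\le\mathrm{TV}(P,P_j)+\delta_j.$$

The positions $(1,j)$ lie in distinct blocks, so every valid string belongs to at least $r-r/k$ of the sets $V_j$. Summing over $j$ proves (1).

For (i), run the repair procedure and apply Lemma 3 with $L=2$. This takes polynomial size, and sampling the rational rows to accuracy $2^{-n}$ changes the success probability negligibly. Collision resistance makes $\mathbb E(\delta_j-2Q^{-N})_+^2$ negligible for each $j$. Hence $\mathbb E\delta(\tilde q)$ is negligible.

For (ii), first fix a program, a budget $s\le2^\lambda$ and an index $j$. Larger budgets make the claim trivial. Whenever the program exceeds its budget or fails to return a positive row, substitute the uniform row. It then defines a table for every $f$.

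Apply Lemma 3 with $L=2Q^{N/2}$. Each trajectory uses at most $ns$ evaluations of $f$ for $\tilde q$. One further evaluation, at the decoded message, suffices both to run $A_j$ and to check the hash (Section B.1). The experiment therefore makes at most $2nsL$ distinct evaluations.

The answers at distinct points are independent and uniform. The probability that $L$ of them coincide is at most $\binom{2nsL}{L}2^{-\lambda(L-1)}$. Consequently

$$\mathbb E_f(\delta_j-LQ^{-N})_+^L\le2^\lambda\big(6ns2^{-\lambda}\big)^L.$$

Markov's inequality gives $\delta_j\le12ns2^{-\lambda}+2Q^{-N/2}$, except with probability $2^{\lambda-L}$. There are at most $2^{L/2+1}2^\lambda r$ choices of program, budget and index. For large $N$, the total failure probability is at most $2^{-\lambda}$, and $2Q^{-N/2}\le2^{-\lambda}$. This proves (ii). □

### 4.4 THE REPAIR THRESHOLD

Call $\tilde q$ *stable around* $P$ if the average total variation in (1) is at most $1/4$.

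**Corollary 4** (Cost and loss of stabilization).

*(1) There is a constant $C$ such that, for $C\log n\le\Lambda=o(n)$, some table $q$ of spread at most $\Lambda$ has the following property. Any program of at most $Q^{N/2}$ bits whose table is stable around a law of yield at least $1/2$ needs $e^{\Omega(\Lambda)}$ calls to $q$ per row. Conversely, $e^{O(\Lambda)}$ calls suffice.*

*(2) If $\delta(\tilde q)=o(1)$ and $\tilde q$ is stable around $P$, then $D_{\rm KL}(P\|p)=\Omega(n)$. Before repair, $D_{\rm KL}(P^q_A\|p)=O(\lambda)$ for every policy $A$.*

*Proof.* Section B.2 gives $\Lambda(q)\le256r(r+1)\lambda$. Take $\lambda=\lfloor\Lambda/(256r(r+1))\rfloor$ and an $f$ satisfying (ii). One evaluation of $f$ simulates one call to $q$. The simulator adds polynomially many bits to the program, which the union bound in (ii) absorbs. Inequality (1) gives $\delta\ge3/8-1/4$, so $s\ge2^\lambda/(104n)=e^{\Omega(\Lambda)}$. The converse follows from Theorem 1 and (b).

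For the second claim, (1) gives $Y(P)\le1/3+o(1)$. Let $B$ contain the invalid strings and those with $P(x)>\beta$. Then $P(B)\ge2/3-o(1)$. Since $p(V^c)\le\eta$ and $p(x)\le Q^{-kN}$, we have $p(B)\le\eta+Q^{(3-k)N}$. Data processing gives

$$D_{\rm KL}(P\|p)\ge P(B)\log\frac1{p(B)}-\log2=\Omega(n).$$

The bound before repair follows from (a). □

**Hidden state.** A decoder with $O(n)$ bits of private memory can be stable: it draws $x\sim p$ in advance and reveals it on request. Under the assumption of (i), linear memory is necessary. Suppose the decoder's private state after $2N$ steps, including any retained randomness, takes at most $Q^{N/2}$ values. Include this state in $z$ in Lemma 3. The count grows by a factor $Q^{N/2}$, so $\mathbb E\gamma\le Q^{-N/2}$, and the proofs of (1) and (i) go through.

## 5 A COMPUTATIONAL FIXED–ADAPTIVE GAP

If the goal is to match the data law, a weaker assumption and a single decoder suffice.

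**Theorem 5** (No efficient model follows the confidence order). *Assume one-way functions secure against polynomial-size circuits. For every $k\ge4$, there are laws $p$ and efficient tables $q$, on $n=(r+1)N$ positions with $K=2rQ$, such that*

$$\max_{\pi\ \mathrm{fixed}}D_{\rm KL}(p\|P^q_\pi)\le e^{-\Omega(n)}.$$

*Let $A$ be the maximum-confidence decoder of $q$, with any fixed priority list for ties. Every efficient family of tables $\tilde q$ satisfies, for all large $N$,*

$$D_{\rm KL}(p\|P^{\tilde q}_A)\ge\Big(1-\frac1k\Big)n\log K.$$

Uniform guessing has divergence at most $n\log K$, so the gap is nearly the largest possible.

**Construction and mechanism.** Keep the shifted lines. Block $0$ encodes the seed of a pseudorandom generator, and the other blocks carry its output. A fixed order cannot avoid block $0$, so it learns the seed early. Block $0$ is slightly less predictable than the others, so the confidence decoder leaves it to the end. The model must then predict a pseudorandom string without its seed. Section C gives the proof.

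## 6 DISCUSSION AND LIMITATIONS

Order dependence need not indicate a poorly trained model. In Theorem 2, it is required of every efficiently obtainable generator that is both valid and diverse. A consistency penalty on the $r$ decoders can approach zero only through invalidity or collapse. Fixed-order audits give no warning, because the original table passes all of them. A general polynomial repair therefore needs a further hypothesis, such as bounded width or logarithmic spread.

Some hardness assumption is needed for the white-box statements. If $\mathrm P=\mathrm{NP}$, approximate counting supplies every anchor conditional to small relative error (Stockmeyer, 1983).

The constructions are worst-case, and they make no claim about natural language. Their alphabets are large constants, and some row entries are exponentially small. The lower bounds concern irreversible revelation and frozen policies. They do not cover remasking, or a model that is tested only under its own recomputed confidence order. The threshold is determined in terms of spread, up to constants in the exponent. We do not determine the corresponding threshold for the maximum swap defect.

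## A THE CODES

**Lemma 6.** *For large $N$, matrices $G$ and $T$ as in Section 4.2 exist. There is also $G'\in\mathbb F_Q^{N\times\lambda}$ with no zero row, in which any $\lceil N/r\rceil$ rows have rank $\lambda$.*

*Proof.* Choose the matrices uniformly. A random $a\times b$ matrix over $\mathbb F_Q$ fails to have full rank with probability at most $Q^{-|a-b|}$. A union bound over sets of rows shows that $G$ fails with probability at most $2\cdot2^{rN}Q^{-N}$, and that $G'$ fails with probability at most $2^NQ^{\lambda-N/r}+NQ^{-\lambda}$. By Hoeffding's inequality, $T$ fails with probability at most $2^\lambda e^{-N/8}$. All three bounds tend to zero. □

We fix such matrices and build them into the circuits.

## B PROPERTIES OF THE HARD TABLE

### B.1 Marginals and efficiency

A context has $\mu(h)>0$ exactly when three conditions hold. Its selectors and labels agree with one shift per line, tokens with equal labels carry equal bits $b_\ell$, and its field symbols agree with a codeword. In that case

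$$\mu(h)=r^{-d_1}\,2^{-d_2}\,Q^{-d_3}\,2^{-t(h)}\ \ge\ U(h). \tag{2}$$

Here $d_1$ counts the lines touched, $d_2$ counts the distinct labels on body tokens, and $d_3$ is the rank of the revealed rows of $G$.

Since $T$ has rank $\lambda$, the checksums are independent and uniform given $(\theta,b,m)$. Therefore

$$p^J(x)=2^{\lambda|J|}\mu(x)\,\mathbf 1\{\text{all blocks in }J\text{ are right}\}\le2^{r\lambda}\mu(x), \tag{3}$$

and $(\theta,b,m)$ remains uniform under $p^J$. In particular, $p(x)\le Q^{-kN}$.

Suppose $\mu(h)>0$. The context shows which entries of each $v^\ell$ are revealed. Let $\rho_\ell(h,\tau)$ be the probability that $Tv^\ell=\tau$ when the other entries are filled uniformly. Given $h$ and $(\theta,b,m)$, the unrevealed free bits are independent and uniform under $\mu$. Thus

$$p^J(h)=\mu(h)\ \mathbb E_\mu\Big[\prod_{\ell\in J}2^\lambda\rho_\ell(h,f(m))\ \Big|\ h\Big]. \tag{4}$$

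If $t_\ell(h)\le N/4$, no nontrivial combination of rows of $T$ is supported on the revealed entries. The unrevealed columns then have rank $\lambda$, so $\rho_\ell\equiv2^{-\lambda}$. This gives

$$p^J(h)=\mu(h)\qquad\text{whenever }t_\ell(h)\le N/4\text{ for all }\ell\in J. \tag{5}$$

Early rows are computed from (2), without $f$. A late context with $\mu(h)=0$ has uniform rows. A late context with $\mu(h)>0$ determines $m$, and every extension of positive $\mu$-probability has the same message. Its rows follow from (4) by Gaussian elimination and one evaluation of $f$. Along a trajectory, this evaluation is always at the same point. The weights $w_J(h)$ are rationals of polynomial length. Membership in $V$ is tested by decoding $m$ and comparing the checksums with $f(m)$.

### B.2 Swap defects and spread

Put $\kappa=128r\lambda/N$. We claim that, whenever $h'$ extends $h$ by one token,

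$$\left|\log\frac{F_h(h')}{F_{h'}(h')}\right|\le\kappa. \tag{6}$$

If both contexts are early, the two laws are equal.

Suppose both are late. One reveal changes one $e_\ell$ by at most $r-1$ and each other by at most $1$. Every unnormalized log-weight therefore changes by at most $2r\cdot32\lambda/N$. Every normalized log-weight changes by at most $\kappa$, which gives (6).

It remains to treat early $h$ and late $h'$. Then $t(h')=(k+1)N\le rN/16$. If $\mu(h')=0$, both marginals equal $\eta U(h')$, so assume $\mu(h')>0$.

A label with $e_\ell(h')>0$ has $t_\ell(h')>N/16$. There are fewer than $16(k+1)=r/k$ such labels, so some $J$ avoids them all. The normalizer of $w(h')$ is therefore at least $1$.

A label with $t_\ell(h')>N/4$ has $e_\ell(h')=rN/16$. Since $1+y\ge2^y$ on $[0,1]$, every $J$ containing such a label has $w_J(h')\le2^{-2r\lambda}$. Use (3) for these sets and (5) for the others:

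$$\left|\frac{F_{h'}(h')}{\overline\mu(h')}-1\right|\le2^r\,2^{-2r\lambda}\,2^{r\lambda}\le2^{-\lambda}\le\frac1N.$$

The log-ratio is at most $2/N\le\kappa$ in absolute value. This proves (6).

Now define $\phi(h)=F_h(h)$. By (6), every row entry satisfies

$$\left|\log q_i(a\mid h)-\log\frac{\phi(h,i=a)}{\phi(h)}\right|\le\kappa.$$

The $\phi$ terms cancel in a swap defect, so $\epsilon(q)\le4\kappa$. Along an order they telescope to $\phi(x)/\phi(\varnothing)=\phi(x)$.

For $x\in\Omega$, all $t_\ell(x)=N$, so the weights are uniform and $\phi(x)=p(x)$. Outside $\Omega$, both equal $\eta U(x)$. Hence

$$\left|\log\frac{P^q_\pi(x)}{p(x)}\right|\le n\kappa=128r(r+1)\lambda. \tag{7}$$

This proves (a). Combining (7) with $p(V^c)\le\eta$, $p(x)\le Q^{-kN}$ and $\lambda=o(N)$ proves (b).

### B.3 Fixed orders

Fix an order $\pi$ and a prefix set $S$ containing $t$ body positions. The count

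$$t_\ell=\sum_{c=1}^N\mathbf 1\{(c,\ell-\theta_c)\in S\}$$

is a sum of independent indicators with total mean $t/r$. By Hoeffding's inequality, it exceeds $t/r+N/16$ with probability at most $e^{-N/128}$.

Call $x\in\Omega$ *balanced* if this excess occurs for no label and no prefix of $\pi$. Since $\theta$ is uniform under every $p^J$, balanced strings have $p$-probability at least $1-\eta-rne^{-N/128}$.

Along a balanced string every $e_\ell$ is zero, so all late rows are conditionals of $p$. The early rows multiply to $\overline\mu(h^*)$, where $h^*$ is the first late context. There $t_\ell(h^*)\le N/(16k)+N/16\le N/4$ for every $\ell$, so (5) gives $\overline\mu(h^*)=p(h^*)$. Thus $P^q_\pi(x)=p(x)$ on balanced strings. Applying (7) to the remaining strings gives

$$D_{\rm KL}(p\|P^q_\pi)\le n\kappa\big(\eta+rne^{-N/128}\big),$$

which proves (c).

### B.4 The confidence decoders

Fix $x\in\Omega$. The first $2N$ contexts are early. By (2), each row at such a context $h$ mixes the row of $\mu$ with the uniform row. The uniform weight is at most $\eta$ and does not depend on the position. For large $N$, any constant gap between confidences under $\mu$ therefore persists under $q$.

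Before any body token is revealed, an unrevealed selector has confidence $1/r$ under $\mu$. A body position has confidence at most $1/(4Q)$. All selectors are therefore revealed first.

Every body position then has confidence exactly $1/(4Q)$ under $\mu$. Body positions have equal alphabets, so they also tie under $q$, and $A_j$ picks $(1,j)$.

Suppose that between $1$ and $N-1$ tokens of this block have been revealed, and no other body token. Any $N$ rows of $G$ are independent, so each unrevealed field symbol is still uniform. Within the block, the bit $b_\ell$ is known and the confidence is $1/(2Q)$. Outside it, the confidence is $1/(4Q)$. The decoder thus finishes the block, which proves (D) and completes the proof of Theorem 2. □

## C PROOF OF THEOREM 5

**The law and the table.** Put $\lambda=\lceil\sqrt N\rceil$. One-way functions give pseudorandom generators of any polynomial stretch (Håstad et al., 1999). Take one of the form $g:\mathbb F_Q^\lambda\to\mathbb F_Q^{(r-1)N}$, with outputs indexed by a line and a nonzero label.

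Draw the shifts $\theta$, a pad message $m\in\mathbb F_Q^{kN}$, a seed $y\in\mathbb F_Q^\lambda$ and bits $v_1,\dots,v_N$, all independently and uniformly. The selectors hold the shifts. With $\ell=j+\theta_c$, body position $(c,j)$ holds

$$\big(0,\ (G'y)_c,\ v_c\big)\ \text{ if }\ell=0,\qquad\big(\ell,\ (Gm)_{c,j}+g(y)_{c,\ell},\ 0\big)\ \text{ otherwise}.$$

Call this law $p_1$, and put $p=\overline{p_1}$. Let $p_0$ be the same construction with $g(y)$ replaced by an independent uniform vector.

A context is *keyed* if the rows of $G'$ at its label-$0$ tokens have rank $\lambda$. The table $q$ uses the conditionals of $\overline{p_1}$ on keyed contexts and those of $\overline{p_0}$ elsewhere.

This table is efficient. Marginals of $p_0$ require only a linear system in $y$. A keyed context either has probability zero under $p_1$ or determines $y$. In the latter case, its $p_1$-marginals require only a linear system in $m$.

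**Fixed orders.** If $t(h)\le(k-1)N$, the revealed pad symbols are independent and uniform, so $p_0(h)=p_1(h)$.

Consider the first prefix of a fixed order with $(k-1)N$ body positions. Its number of label-$0$ tokens is a sum of $N$ independent indicators with total mean at least $3N/r$. Except with probability $e^{-2N/r^2}$, this number is at least $2N/r$, and the context is keyed.

On such strings, every row used is a conditional of $p$, so $P^q_\pi(x)=p(x)$. Every row entry is at least $\eta K^{-n}$, so the remaining strings have $\log(p(x)/P^q_\pi(x))=O(n^2)$. Their total probability is at most $\eta+e^{-2N/r^2}$. This proves the fixed-order bound.

**The confidence order.** As in (2), $p_0(h)\ge U(h)$ whenever $p_0(h)>0$, so smoothing preserves constant gaps in confidence. The selectors are revealed first. Under $p_0$, a position with nonzero label then has confidence $1/Q$, and a position with label $0$ has confidence $1/(2Q)$. These values persist while no label-$0$ token is revealed.

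On the support of $p_0$, which contains that of $p_1$, the decoder therefore reveals the selectors and all nonzero labels in its first $rN$ steps. The resulting context $z$ lies in a set $Z$ of size $r^NQ^{(r-1)N}$. It is uniform on $Z$ under $p_0$. By the security of $g$, its law under $p_1$ is computationally indistinguishable from uniform.

Let $\tilde q$ be efficient, and let $R(z)$ be the probability that $A$ reaches $z$ using $\tilde q$. This is an efficiently computable product of row entries, and $\sum_{z\in Z}R(z)\le1$. For uniform $z$, Markov's inequality gives $R(z)\le n/|Z|$ with probability at least $1-1/n$. The event is efficiently testable, so it has probability $1-o(1)$ under $p_1$.

Since $P^{\tilde q}_A(x)\le R(z(x))$ and log loss is nonnegative,

$$\mathbb E_p\big[-\log P^{\tilde q}_A(X)\big]\ge(1-o(1))(r-1)N\log Q.$$

The entropy of $p$ is at most $kN\log Q+N\log(2r)+o(n)$, which is at most $(k+1)N\log Q$ for large $N$. Subtracting it and dividing by $n\log K=(r+1)N\log(2rQ)$ gives

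$$\frac{D_{\rm KL}(p\|P^{\tilde q}_A)}{n\log K}\ge\frac{r-k-1}{r+1}\cdot\frac{2r}{2r+\log_2(2r)}-o(1)\ge1-\frac{k+2}{r}-\frac{\log_2(2r)}{2r}-o(1).$$

For $r=16k(k+1)$, each subtracted fraction is less than $1/(4k)$. The right side therefore exceeds $1-1/k$ for large $N$. □
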